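# Optimal Information Sharing for Competitive Exploration in Resource Sharing Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a planner who can send messages, but cannot make payments, should share information in the competitive exploration model of Yang, Iyer and Frazier. We work in the stationary mean field limit, with $\beta$ agents per location, survival probability $\gamma$, and reward $zf(n)$ at a location with resource level $z$ and $n$ agents, where $f$ is positive and non-increasing. The planner observes the $d$ random locations to which an agent may switch. It may keep records, including whether its advice was followed.

For summable $f$, apart from a boundary case, we determine the limit of the best equilibrium welfare over all such mechanisms as $\beta\to\infty$ with $(1-\gamma)\beta\to0$. It is the value of an explicit linear program.

For $f(n)=n^{-\alpha}$, $d=1$ and large $\beta$, we find three regimes. If $\alpha\le1$, full disclosure is asymptotically first best. If $\alpha>1$ and $\zeta(\alpha)>2$, every equilibrium of every mechanism has vanishing welfare, of order $\beta^{1-\alpha}$. If $\alpha>1$ and $\zeta(\alpha)\le2$, that is, from $\alpha\approx1.729$ on, stay-or-switch recommendations attain the first best as $\gamma\to1$. For fixed $\gamma$, a non-constant resource and large $\beta$, full disclosure is strictly better than no information if $\alpha<1$, and strictly worse if $\alpha>1$.

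## 1 Introduction

We study information sharing among nomadic agents who compete for resources that vary over time and across locations. In the model of Yang, Iyer and Frazier [13], each agent periodically collects a reward that depends on the resource level and the crowd at her location. She then stays, or switches to a random location. Those authors prove that a mean field equilibrium exists, and they close with two questions. Can sharing information about other locations lower welfare? And how should a planner who sees those locations design its messages to maximize welfare?

We answer both questions for crowded systems, in the stationary mean field limit. The design question is most pressing when crowding destroys value, so that the total reward $nf(n)$ at a location tends to zero. A planner who could give orders would keep most locations sparsely occupied and hold the surplus agents at a few others. A planner who can only advise must persuade the surplus agents to leave the sparse locations alone.

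For summable $f$, high density and long lifetimes, we show that this is possible if
$$
d\,k f(k)>\sum_{j>k}f(j) \tag{1}
$$
for some $k\geq 1$. It is impossible if the opposite strict inequality holds for every $k$. Here $d$ is the number of destinations offered at each decision, and $d=1$ in [13]. Up to a common factor, the left side is what an average agent earns when most locations hold $k$ agents. The right side is what an intruder earns while the planner sends a crowd after her as fast as it can. The limiting optimal welfare is the value of a linear program built from these two quantities (Theorem 4.1). The upper bound applies to every mechanism in our class. A mechanism that recommends actions and remembers disobedience attains it.

When $nf(n)$ is non-decreasing, little design is needed. Every equilibrium under full disclosure then attains at least half of the first best, for all parameters (Theorem 4.3).

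For $f(n)=n^{-\alpha}$ these methods give a phase diagram with transitions at $\alpha=1$ and at the root of $\zeta(\alpha)=1+d$ (Theorem 6.1). They also answer the first question. For $\alpha>1$, fixed lifetimes and growing density, full disclosure is asymptotically the worst of all stationary outcomes. If the resource is not constant, it is strictly worse than giving no information (Theorem 6.2).

**Examples.** A ride-hailing platform can show drivers the state of another neighborhood, or it can merely suggest a move. A fisheries agency can do the same for fishing grounds. Both may be able to observe movements without being able to charge for them. Our results indicate when advice alone can protect a congestible resource.

**Related Work.** The journal version [14] of [13] proves existence for general rewards. It observes numerically that welfare behaves differently for increasing and decreasing total reward. The same authors solve a one-shot information design problem with two locations and increasing total reward [15]. Candogan and Wu [3] study information design for repositioning agents on a network. Meigs et al. [9] design dynamic recommendations on two roads, and also use information to punish deviations. Information is known to be harmful in some static routing and coverage games [2, 6]. To our knowledge, neither question from [13] has been answered in the dynamic model with many locations.

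Several ideas come from elsewhere. Status labels with punishment by third parties are due to Kandori [8] and to Okuno-Fujiwara and Postlewaite [10]. The use of the harshest available punishment goes back to Abreu [1]. The last step toward our factor of two is the static argument of Vetta [12] and Roughgarden [11]. The efficiency of equilibria under power laws has a static precedent in Dafermos and Sparrow [4]. What is new is the exact limit on enforcement imposed by the speed at which a crowd can form, and a comparison inequality for agents who react to each other's presence.

In a mean field model, one agent cannot change the aggregate state. Finite games admit system-wide retaliation against one agent, which lies outside this model [5, 7]. Our impossibility results concern the mean field model only.

## 2 Model

There are many locations, with $\beta>0$ agents per location on average. The resource level at each location is an independent irreducible Markov chain on a finite subset of $[0,\infty)$. We write $Q$ for its generator, $\bar z>0$ for its stationary mean, $\hat z$ for its largest value, and $q$ for its largest exit rate. The model of [13] has levels $\{0,1\}$.

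Each agent has decision epochs at Poisson rate one, which fixes the unit of time. At an epoch she receives $zf(n)$, where $z$ is the resource level and $n$ is the number of agents at her location, including herself. The function $f$ is positive, non-increasing, and tends to zero. We set $nf(n)=0$ at $n=0$. She then exits with probability $r=1-\gamma\in(0,1)$, and is replaced by a newborn agent at a uniformly random location.

If she survives, $d\ge1$ *candidate* locations are drawn uniformly at random. She chooses action $0$, which is to stay, or action $i\in\{1,\dots,d\}$, which is to switch to candidate $i$. She observes the resource level and the count at her own location, has perfect recall, and maximizes her expected lifetime reward.

A *mechanism* keeps a record for each agent and each location, with values in arbitrary standard Borel spaces. The *state* of a location consists of its resource level, its record, and the records of the agents there. Before an agent chooses, the planner sends her a private message based on her record and on the states of her location and her candidates. The planner observes her action and updates the records at her origin and destination. It may also update a location's records at births, exits and resource changes. All these rules are time-invariant and may be randomized. There are no payments.

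Two mechanisms keep no records. Under *silence* the message is empty, which gives the game of [13]. Under *full disclosure* it lists the resource level and the count at each candidate.

## 3 Limiting infinite system

### 3.1 Location dynamics

A *strategy* maps the local resource level, the local count and the message to a distribution over actions. Fix a mechanism, a strategy, and a law $\pi$ on location states. Let $\hat\pi$ be the law of a typical agent together with her location, obtained by weighting $\pi$ by the count and picking an agent there uniformly. A single location evolves as follows.

- Its resource level follows $Q$, and newborns arrive at rate $r\beta$.
- Each agent there has epochs at rate one. Her candidates are fresh independent draws from $\pi$.
- For each $i\le d$, at rate $\gamma\beta$ it serves as candidate $i$ for an outside agent drawn from $\hat\pi$. Her other candidates are drawn independently from $\pi$.

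We call the mechanism, the strategy and $\pi$ an *outcome* if $\pi$ is invariant for this process and has mean count $\beta$. Let $(Z,N)$ be the resource level and the count under $\pi$. The *welfare* per location is
$$
W=\mathbf E[ZNf(N)].
$$
An outcome is *blind* if each agent's action is independent of her candidates' states, as it is under silence.

Arrivals occur at rate at most $d\beta$, and each agent exits at rate $r$. Also, a newborn cannot leave before her first epoch. Comparison with $M/M/\infty$ queues therefore gives, in every outcome,
$$
\mathrm{Poisson}(r\beta)\le_{\rm st}N\le_{\rm st}\mathrm{Poisson}(d\beta/r). \tag{2}
$$

### 3.2 Agent's decision problem

An individual agent starts at a location drawn from $\pi$. Her location evolves as above, with her presence and her record included in its state. Her future candidates are drawn from $\pi$ whatever she does. We call the time from her birth, or from one of her epochs, to her next epoch a *period*. She lives for $1/r$ periods on average.

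Suppose she follows the common strategy and is replaced by a newborn when she exits. This process has stationary law $\hat\pi$, earns at rate $W/\beta$, and renews at rate $r$. Hence a newborn's expected lifetime reward is
$$
C=\frac{W}{r\beta}. \tag{3}
$$

### 3.3 Mean field equilibrium

**Definition 1.** An outcome is a *mean field equilibrium* (MFE) if no history-dependent strategy gives a newborn more than $C$.

We write $W^*$ for the supremum of welfare over all MFE of all mechanisms. The *first best* $W^{\rm FB}$ is the supremum over all outcomes, with incentives ignored.

**Lemma 3.1.** *Silence and full disclosure each have an MFE.*

For silence this is due to [13, 14]. All proofs are in Appendix A. Equilibria are not assumed to be unique.

## 4 Main results

Throughout, $f$, $d$ and the resource process are held fixed when limits are taken. For $0<\theta\le1$, let
$$
T_\theta(n)=\sum_{j>n}\theta^{\,j-n}f(j),\qquad T=T_1 .
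$$
These functions are non-increasing in $n$. If $f$ is summable, then $nf(n)\le T(0)$ and $nf(n)\to0$. In that case define
$$
\Lambda_d=\sup\Big\{\sum_{n\ge1}x_n\,nf(n)\ :\ x\ge0,\ \ \sum_{n\ge1}x_n\le1,\ \ \sum_{n\ge1}x_n\big(d\,nf(n)-T(n)\big)\ge0\Big\}.
$$

**Theorem 4.1.** *Suppose that $f$ is summable.*

*(a) We have $\limsup_{\beta\to\infty}\sup_\gamma W^*\le\bar z\Lambda_d$. In particular, if $d\,nf(n)<T(n)$ for all $n\ge1$, then welfare vanishes in every MFE of every mechanism as $\beta\to\infty$.*

*(b) If (1) holds for some $k\ge 1$, then $\Lambda_d>0$, and*
$$
W^*\to\bar z\Lambda_d\qquad\text{as }\beta\to\infty\text{ with }(1-\gamma)\beta\to0 .
$$

*(c) Under silence and under full disclosure, welfare tends to zero as $\beta\to\infty$, uniformly over $\gamma$ and over equilibria.*

The limit depends on the resource process only through its mean. Some condition on lifetimes is needed in (b): if $(1-\gamma)\beta\to\infty$, then (2) forces even the first best to vanish. The theorem gives only an upper bound in the boundary case, where (1) fails for every $k$ but holds with equality for some $k$.

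For slowly decaying rewards, such as equal sharing, the choice of mechanism eventually stops mattering.

**Proposition 4.2.** *Suppose that $f$ is not summable and that $nf(n)\to\ell<\infty$. Then welfare tends to $\bar z\ell$ as $\beta\to\infty$, uniformly over $\gamma$, mechanisms and equilibria.*

The next result needs no limit.

**Theorem 4.3.** *Suppose that $nf(n)$ is non-decreasing. For all $\beta$, $\gamma$ and $d$, every MFE under full disclosure has $W\ge W^{\rm FB}/2$. Every MFE under silence has at least half the welfare of any blind outcome.*

## 5 Proof outline

The upper bound in Theorem 4.1 comes from an agent who ignores all messages and always switches. The planner can crowd her location at rate at most $d\beta$, so it cannot take away all of her reward.

**Lemma 5.1.** *Every MFE satisfies $d\,W\ge\mathbf E[Z\,T_\theta(N)]$, where $\theta=d\beta/(d\beta+1+q)$.*

For the lower bound we use a *quota mechanism*. Fix a finitely supported probability vector $y$ on $\{1,2,\dots\}$, and let $\varepsilon=\sqrt{r\beta}$. A fraction $\varepsilon$ of the locations are permanently designated *waiting locations*. A fraction $(1-\varepsilon)y_k$ are permanently given *quota* $k$.

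Each agent is recorded as a *resident*, a *visitor*, or *marked*. Newborns are visitors. A location with quota $k$ has a *vacancy* if it has fewer than $k$ residents. An unmarked agent is recommended the action given by the first applicable rule.

1. If some candidate hosts a marked agent, switch to the first such candidate, as a visitor.
2. If candidate 1 has a vacancy, switch to it, as a resident.
3. If you are a visitor, candidate 1 is a waiting location, and your own location hosts no marked agent, switch to candidate 1.
4. Stay.

An agent who disobeys is marked for life and receives only empty messages. The strategy is to obey, and to stay after an empty message. For $d=1$ each recommendation is a single bit. Put
$$
w=\sum_ky_k\,kf(k),\qquad p_\beta=\frac1d\sum_ky_kT_\varrho(k),\qquad \varrho=\frac{d\beta}{d\beta+1}.
$$

**Proposition 5.2.** *Let $f$ be summable. There is a constant $A$, depending only on $f$, $y$, $d$ and the resource process, with the following properties.*

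*(a) If $\varepsilon\le1/2$ and $\beta$ is at least twice the largest quota, then obedience yields an outcome with $W\ge\bar zw-A\varepsilon$.*

*(b) If $w-p_\beta\ge A(\varepsilon+1/\beta)$, then the hypotheses of (a) hold and this outcome is an MFE. An unmarked agent strictly prefers to obey at every epoch, even if she knows the current states of her location and her candidates.*

In particular, agents who are asked to crowd a marked agent are willing to do so.

The results on silence and full disclosure rest on a comparison inequality. Fix an MFE of either mechanism. Let $V(z,n)$ be the optimal future reward of an agent who begins a period at level $z$ with $n$ *other* agents. Put $u=V-C$, so that $\mathbf E\,u(Z,N)=0$. Define
$$
g(t)=\begin{cases}t^+&\text{under silence},\\ \mathbf E\max\{t,u_1,\dots,u_d\}&\text{under full disclosure},\end{cases}
$$
where the $u_i$ are independent copies of $u(Z,N)$. In both cases $g(t)\ge t^+$. Let
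$$
S=\gamma r\beta\;\mathbf E\big[g(u(Z,N))-u(Z,N)^+\big]\ge0 .
$$

**Lemma 5.3.** *Fix an MFE of silence or full disclosure, with welfare $W$, and any second outcome with the same parameters. There is a joint law of $(Z,N,M)$ such that $(Z,N)$ is distributed as in the MFE, $(Z,M)$ is distributed as in the second outcome, and:*

*(a) under full disclosure, $\mathbf E[ZMf(N+1)]\le W$;*

*(b) under either mechanism, if the second outcome is blind, $\mathbf E[ZMf(N+1)]\le W-S$.*

The difficulty is that an extra agent changes the behavior of the others. We show that optimality forces every such reaction to work in her favor. This lets us compare the equilibrium with any other use of the same resources.

## 6 Comparative statics

We now take $f(n)=n^{-\alpha}$ with $\alpha>0$. Let $\alpha_d>1$ be the root of $\zeta(\alpha)=1+d$, where $\zeta$ is the Riemann zeta function. Then $\alpha_1\approx1.729$, $\alpha_2\approx1.418$, and $\alpha_d\to1$ as $d\to\infty$.

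**Theorem 6.1.** *Let $f(n)=n^{-\alpha}$ and $\beta\ge2$. The constants in $\Theta(\cdot)$ below do not depend on $\beta$, $\gamma$, the mechanism or the equilibrium.*

*(a) If $\alpha\le1$, every MFE under full disclosure has $W\ge W^{\rm FB}-\alpha\bar z$. Moreover, $W/W^{\rm FB}\to1$ as $\beta\to\infty$, uniformly in $\gamma$.*

*(b) If $\alpha>1$, then $W^{\rm FB}\le\bar z$, and $W^{\rm FB}\to\bar z$ as $\gamma\to1$. Every MFE under silence or full disclosure has $W=\Theta(\beta^{1-\alpha})$.*

*(c) If $1<\alpha<\alpha_d$, every MFE of every mechanism has $W=\Theta(\beta^{1-\alpha})$.*

*(d) If $\alpha\ge\alpha_d$, there is $\beta_0$ such that, for each $\beta\ge\beta_0$, we have $W^*\to\bar z$ as $\gamma\to1$.*

The rewards $1/\sqrt n$ and $1/n$ computed in [13] fall under (a). The reward $1/n^2$ falls under (d), where the optimal mechanism improves on both silence and full disclosure by a factor of order $\beta$. With $d=1$, the reward $n^{-3/2}$ considered in [14] falls under (c). Thus, beyond $\alpha=1$, harsher congestion makes efficiency easier to sustain, because it makes crowding a stronger deterrent.

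**Theorem 6.2.** *Let $f(n)=n^{-\alpha}$ with $\alpha\ne1$, and fix $\gamma$. Let $W^{\rm full}$ and $W^{\rm sil}$ be the welfare of any MFE under full disclosure and under silence, respectively.*

*(a) If $\alpha>1$, then as $\beta\to\infty$, every outcome has welfare at least $(1-o(1))W^{\rm full}$, uniformly over outcomes.*

*(b) Suppose the resource takes at least two values. There is $\eta>0$ such that, for all large $\beta$ and all choices of equilibria,*
$$
W^{\rm full}\ge(1+\eta)W^{\rm sil}\ \text{ if }\alpha<1,\qquad W^{\rm sil}\ge(1+\eta)W^{\rm full}\ \text{ if }\alpha>1 .
$$

Informed agents use their information to move toward high rewards per head. For $\alpha>1$, these are the places where an extra agent destroys the most value.

## 7 Conclusion

We have shown that, in a crowded mean field system with summable rewards and long-lived agents, the power of advice is governed by the comparison (1). For power laws, this locates the exponent at which a planner without money can first prevent the collapse of welfare. We have also shown that the value of full disclosure changes sign at equal sharing.

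Our optimal mechanism monitors obedience, and we have not determined the best mechanism that keeps no records. We have also not determined $W^*$ at general fixed $\beta$ and $\gamma$, or whether the factor of two in Theorem 4.3 is tight.

## Appendix A: Proofs

Throughout, $\tau$ denotes an independent exponential time of rate one.

### A.1 Existence of equilibria

Under silence or full disclosure, the state of a location is $(z,n)$. A strategy $\sigma$ and a law $\pi$ determine an arrival rate $b(z,n)\in[r\beta,d\beta]$ and a departure rate per agent $\delta(z,n)\in[r,1]$. This is so even if the mean count under $\pi$ differs from $\beta$. The location has generator
$$
\mathcal L\phi(z,n)=Q\phi(z,n)+b(z,n)[\phi(z,n+1)-\phi(z,n)]+n\delta(z,n)[\phi(z,n-1)-\phi(z,n)].
$$
When a given agent is present, the resource level and the number of *other* agents have generator $\mathcal G$. It is defined in the same way, with $b(z,n+1)$ and $\delta(z,n+1)$ in place of $b(z,n)$ and $\delta(z,n)$. With $C=\mathbf E\,V(Z,N)$ and $u,g$ as in Section 5, her Bellman equation is
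$$
V=zf(n+1)+\gamma\big(C+g(u)\big)+\mathcal GV. \tag{4}
$$

*Proof of Lemma 3.1.* Strategies form a compact convex set in the product topology. So do the laws $\pi$ satisfying (2), and the count is uniformly integrable over these laws. Hence $b$ and $\delta$ are pointwise continuous in $(\sigma,\pi)$.

The chain $\mathcal L$ is irreducible and has a unique invariant law $\pi'$, which satisfies (2). Applying $(1-\mathcal G)^{-1}$ turns (4) into a fixed point equation for a $\gamma$-contraction. So (4) has a unique bounded solution, with $0\le V\le\hat zf(1)/r$. Pointwise limits of solutions of the balance equations, or of (4), solve the limiting equations. By compactness and uniqueness, $\pi'$ and $V$ are continuous in $(\sigma,\pi)$.

Map $(\sigma,\pi)$ to the pairs $(\sigma',\pi')$ in which $\sigma'$ chooses only actions of maximal expected continuation value. This correspondence maps a compact convex subset of a locally convex space to itself, and has a closed graph and nonempty convex values. By the Kakutani–Fan–Glicksberg theorem it has a fixed point.

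At the fixed point, let $\varphi$ be the probability that a surviving agent drawn from $\hat\pi$ switches. Equating departures and arrivals gives $(r+\gamma\varphi)\mathbf EN=(r+\gamma\varphi)\beta$. Hence $\mathbf EN=\beta$, and the fixed point is an MFE. ∎

### A.2 The upper bound

*Proof of Lemma 5.1.* Consider an agent who always switches to candidate 1. Each of her periods starts at a location whose state, before she joins it, has law $\pi$. Condition on its level $z$ and count $n$.

Whatever the mechanism does, arrivals occur only at the rings of a Poisson clock of rate $d\beta$. Resource changes occur only at the rings of an independent clock of rate $q$. Let $D=d\beta+1+q$. With probability $\theta^i/D$, her next epoch is preceded by exactly $i$ rings of the first clock and none of the second. Her reward is then at least $zf(n+1+i)$. So her expected reward for the period is at least
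$$
\frac zD\sum_{i\ge0}\theta^if(n+1+i)=\frac{z\,T_\theta(n)}{d\beta}.
$$
Her lifetime reward is therefore at least $\mathbf E[ZT_\theta(N)]/(rd\beta)$. By (3), it is at most $W/(r\beta)$. ∎

*Proof of Theorem 4.1(a) and Proposition 4.2.* Take any sequence of MFE with $\beta\to\infty$. Pass to a subsequence along which $\mathbf E[Z;N=n]/\bar z\to x_n$ for every $n\ge0$. Then $\sum_nx_n\le1$. Since $\theta\to1$, Lemma 5.1 and Fatou's lemma give
$$
d\liminf W\ge\bar z\sum_{n\ge0}x_nT(n).
$$

If $f$ is summable, then $nf(n)\to0$, so $W\to\bar z\sum_nx_n\,nf(n)$. Thus $(x_n)_{n\ge1}$ is feasible for the program defining $\Lambda_d$, and $\lim W\le\bar z\Lambda_d$. If $d\,nf(n)<T(n)$ for all $n\geq 1$, only $x=0$ is feasible.

Under the hypotheses of Proposition 4.2, $W$ is bounded while $T\equiv\infty$. This forces $x=0$, and so $W\to\bar z\ell$. ∎

### A.3 The quota mechanism

**Lemma A.1.** *Let $Y_t$ be an $M/M/\infty$ queue with arrival rate $B$, departure rate $a$ per customer, and $Y_0=n$. Let $\phi\ge0$ be non-increasing, with $\Phi=\sum_{j\ge1}\phi(j)<\infty$. Then*
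$$
\mathbf E\,\phi(1+Y_\tau)\le h(n)+\frac{a\Phi}B,\qquad\text{where}\quad h(n)=\frac1B\sum_{j>n}\Big(\frac B{B+1}\Big)^{j-n}\phi(j).
$$

*Proof.* The definition gives $B[h(n+1)-h(n)]=h(n)-\phi(n+1)$. For $n\geq 1$ it follows that $n[h(n-1)-h(n)]\le n\phi(n)/B\le\Phi/B$. So the generator $\mathcal A$ of the queue satisfies
$$
\phi(n+1)\le(1-\mathcal A)h(n)+a\Phi/B .
$$
Apply the resolvent $(1-\mathcal A)^{-1}$. ∎

*Proof of Proposition 5.2.* Assume the hypotheses of (a). Then $\beta\ge2$, $r\le\varepsilon$ and $\gamma\ge1/2$. Constants in $O(\cdot)$ depend only on $f$, $y$, $d$ and the resource process.

*Step 1: the steady state.* When all obey, nobody is marked. Let $v_k$ be the fraction of all locations that have quota $k$ and a vacancy. Put $v=\sum_kv_k$ and $a=r+\gamma v$.

Each resident leaves at rate $a$, and a location with a vacancy gains a resident at rate $\gamma\beta$. The resident count at quota $k$ is thus a birth–death chain on $\{0,\dots,k\}$. The vacancy fraction implied by these chains is a continuous function of $v$ from $[0,1]$ to itself. Choose $v$ to be a fixed point.

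Let $m_k$ be the number of residents at quota-$k$ locations, per location in the system, and let $m=\sum_km_k\le\beta/2$. Flow balance gives
$$
\gamma\beta v_k=a\,m_k. \tag{5}
$$
Summing over $k$ yields $a(\beta-m)=r\beta$. Hence $a\le2r$, and $v=am/(\gamma\beta)\le2r$.

Each visitor leaves at rate $a+\gamma\varepsilon$. If visitors have density $\beta-m$, they arrive at rate $r\beta$ at a quota location and at rate $r\beta+\gamma(\beta-m)$ at a waiting location. Their stationary counts are Poisson, with overall mean
$$
\frac{r\beta+\varepsilon\gamma(\beta-m)}{a+\gamma\varepsilon}=\beta-m .
$$
This confirms the assumed density, so we have an outcome.

Given a location's designation, its resource level, resident count and visitor count evolve independently, and we take $\pi$ to be their product law. At a quota location the mean visitor count is at most $r\beta/(\gamma\varepsilon)\le2\varepsilon$.

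*Step 2: the value of obeying.* Consider an unmarked agent in any situation who obeys from now on. Her future candidates almost surely host no marked agent. At each future epoch that she survives, she is therefore offered a quota-$k$ vacancy with probability $v_k$. She expects $\gamma v_k/r$ such offers.

Each resulting residency lasts $1/a$ periods on average. During it, the resource level and the visitor count are stationary, mutually independent, and independent of her clock and of her later offers. When there are no visitors, the count is at most $k$. So each period of the residency yields at least $(1-2\varepsilon)\bar zf(k)$ in expectation.

Counting only these rewards, and using (5) and $m_k\ge k((1-\varepsilon)y_k-v_k)$, her future reward $V_{\rm ob}$ satisfies
$$
r\beta\,V_{\rm ob}\ge(1-2\varepsilon)\bar z\sum_km_kf(k)\ge\bar zw-O(\varepsilon). \tag{6}
$$
The same bound holds for a newborn, so (3) proves (a).

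*Step 3: the value of disobeying.* By rule 1, a marked agent's location receives every outside agent for whom it is a candidate. Including newborns, its arrival rate is
$$
B=(r+\gamma d)\beta\in[\gamma d\beta,\,d\beta].
$$
Unmarked agents leave it only by exiting or by rule 2, each at rate $a$. Their number is therefore the queue of Lemma A.1, independent of the resource path. Ignoring any other marked agent can only increase her reward.

By Lemma A.1, a period that she begins with $n$ unmarked agents has expected reward at most
$$
\hat z\,\big(T(n)+aT(0)\big)/B=O(1/\beta). \tag{7}
$$
Choose a constant $J$ with $\hat zT(J)/d\le\bar zw/2$. If $n\ge J$, the bound (7) is at most $(\bar zw/2+O(\varepsilon))/\beta$. Now apply Lemma A.1 with $\phi(j)=\mathbf 1\{j\le J\}$. Whatever its starting state, a period ends with fewer than $J$ unmarked agents with probability at most $(1+a)J/B=O(1/\beta)$.

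Once marked, she learns nothing about her candidates. If she switches, her destination has law $\pi$, under which the resource is stationary and independent of the count. A quota-$k$ location without a vacancy has $N\ge k$, so
$$
\mathbf E\,T_\varrho(N)\le d\,p_\beta+(\varepsilon+v)T(0).
$$
Since $B/(B+1)\le\varrho$, Lemma A.1 bounds the expected reward of such a period by $(\bar zp_\beta+O(\varepsilon))/\beta$.

Combining these bounds, under any strategy, each period after the first has expected reward, given that she lives to begin it, at most
$$
\frac1\beta\Big(\bar z\max\{p_\beta,w/2\}+O(\varepsilon+1/\beta)\Big).
$$
The first period is bounded by (7), whatever she knew when she disobeyed. So her future reward $V_{\rm dis}$ satisfies
$$
r\beta\,V_{\rm dis}\le\bar z\max\{p_\beta,w/2\}+O(\varepsilon+1/\beta). \tag{8}
$$

*Step 4: conclusion.* We have $w-\max\{p_\beta,w/2\}\ge(w-p_\beta)/2$. For $A$ large enough, the hypothesis of (b) implies those of (a), because $w-p_\beta\le w$. By (6) and (8), it also implies $V_{\rm ob}>V_{\rm dis}$. Any strategy is therefore improved by obeying forever from the first epoch at which it would disobey. ∎

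*Proof of Theorem 4.1(b).* The point mass at $k$ is strictly feasible, so $\Lambda_d>0$. Given any feasible $x$, mix in a small amount of this point mass, truncate to a finite support, and rescale to total mass one. This yields a probability vector $y$ with
$$
\sum_jy_j\big(d\,jf(j)-T(j)\big)>0,
$$
and with $w$ no less than the objective value of $x$, up to an arbitrarily small loss.

Since $T_\varrho\le T$, the difference $w-p_\beta$ is bounded below by a positive constant. As $\varepsilon+1/\beta\to0$, Proposition 5.2 gives $\liminf W^*\ge\bar zw$. Take the supremum over $x$ and use part (a). ∎

### A.4 The comparison inequality

Fix an MFE of silence or full disclosure, and let $c=rC=W/\beta$. Equation (4) becomes
$$
u=zf(n+1)-c+\gamma g(u)+\mathcal Gu. \tag{9}
$$
Every state and every possible message occur with positive probability at a newborn's first epoch. So the equilibrium strategy always chooses an action of maximal expected continuation value. This has two consequences.

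First, if $u(z,n)>u(z,n')$, then $b(z,n)\ge b(z,n')$. Under silence $b$ is constant. Under full disclosure, suppose that a candidate in state $(z,n')$ is chosen with positive probability. Replacing it by one in state $(z,n)$ makes it the unique best choice.

Second, if $u(z,n-1)>u(z,n)$, then $\delta(z,n)\le\delta(z,n+1)$. These two rates describe agents whose values of staying are $u(z,n-1)$ and $u(z,n)$, and who face the same distribution of alternatives.

Both terms in
$$
\begin{aligned}
(\mathcal G-\mathcal L)u(z,n)={}&[b(z,n+1)-b(z,n)]\,[u(z,n+1)-u(z,n)]\\
&+n[\delta(z,n+1)-\delta(z,n)]\,[u(z,n-1)-u(z,n)]
\end{aligned}
$$
are therefore non-negative. With (9), this gives
$$
u-\mathcal Lu\ \ge\ zf(n+1)-c+\gamma g(u). \tag{10}
$$
Taking expectations under $\pi$, we obtain
$$
W/\beta\ \ge\ \mathbf E[Zf(N+1)]+\gamma\,\mathbf E\,u(Z,N)^+. \tag{11}
$$

*Proof of Theorem 4.1(c).* Since $W\le\bar zT(0)$, (11) gives $\mathbf E[Zf(N+1)]\to0$. As $f>0$, we get $\mathbf E[Z;N=n]\to0$ for each $n$. Since $nf(n)\to0$, it follows that $W\to0$. ∎

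*Proof of Lemma 5.3.* Run a stationary location $s_t$ of the second outcome, with resource $Z_t$ and count $M_t$. Draw $N_0$ from the equilibrium law given $Z_0$. Let $N_t$ follow the equilibrium rates $b$ and $\delta$, using the same resource path and otherwise independent randomness. Then $(Z_t,N_t)$ is a stationary chain with generator $\mathcal L$. Write $u_t=u(Z_t,N_t)$.

Fix $t$. Let $(s^0,N^0)$ have the law of $(s_t,N_t)$ weighted by $M_t/\beta$. Let $(s^i,N^i)$, for $1\le i\le d$, be independent unweighted copies, and let $u^i$ be the corresponding values of $u$. Let $I$ be the action that the second outcome produces for a uniformly chosen agent at $s^0$ whose candidates are $s^1,\dots,s^d$.

Regard each epoch as removing an agent and, if she survives, placing her at the location she chooses. The dynamics of Section 3.1 then give
$$
\frac{d}{dt}\mathbf E[M_tu_t]=\mathbf E\big[M_t(\mathcal Lu-u)(Z_t,N_t)\big]+r\beta\,\mathbf Eu_t+\gamma\beta\,\mathbf E[u^I]. \tag{12}
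$$
In the last term, $I=0$ accounts for agents who stay, and $I=i$ accounts for arrivals when the location is candidate $i$. All terms are integrable, by (2) and the boundedness of $u$. The middle term is zero.

Under full disclosure,
$$
\beta\,\mathbf E[u^I]\le\beta\,\mathbf E\max_{0\le i\le d}u^i=\mathbf E[M_tg(u_t)].
$$
Combining this with (10) and (12) gives
$$
\frac d{dt}\mathbf E[M_tu_t]\le W-\mathbf E[Z_tM_tf(N_t+1)]. \tag{13}
$$

If the second outcome is blind, then $I$ is independent of $u^1,\dots,u^d$, which have mean zero. So $\beta\,\mathbf E[u^I]\le\mathbf E[M_tu_t^+]$. Under either mechanism, (13) then holds with $\gamma\,\mathbf E[M_t(g(u_t)-u_t^+)]$ subtracted from its right side.

The count $M_t$ includes the agents born there after time zero who have not yet had an epoch. Their number is independent of $(Z_t,N_t)$ and has mean $r\beta(1-e^{-t})$. The subtracted term is thus at least $(1-e^{-t})S$.

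Finally, $\mathbf E[M_tu_t]$ is bounded in $t$. Average (13) over a time interval whose length tends to infinity. The averaged laws of $(Z_t,N_t,M_t)$ have fixed $(Z,N)$ and $(Z,M)$ marginals. They are therefore tight, and $M$ is uniformly integrable under them. Any limit point has the required properties. ∎

*Proof of Theorem 4.3.* For all $m,n\ge0$,
$$
mf(m)\le nf(n)+mf(n+1).
$$
For $m\le n$ this holds because $nf(n)$ is non-decreasing. For $m>n$ it holds because $f$ is non-increasing. Set $(m,n)=(M,N)$, multiply by $Z$, and take expectations. By Lemma 5.3, the second outcome has welfare at most $2W$. ∎

### A.5 Power laws

*Proof of Theorem 6.1.* We first show that every MFE of every mechanism satisfies
$$
W\ge c_0\beta^{1-\alpha} \tag{14}
$$
for a constant $c_0>0$. Let $H=2\hat z/\bar z$. Markov's inequality gives $\mathbf E[Z;N\le H\beta]\ge\bar z/2$. The parameter of Lemma 5.1 satisfies $\theta^j\ge e^{-(1+q)j/\beta}$. For $n\le H\beta$, the first $\lceil\beta\rceil$ terms of $T_\theta(n)$ therefore sum to at least $\beta e^{-2(1+q)}((H+2)\beta)^{-\alpha}$. Lemma 5.1 now gives (14).

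*(a)* For $\alpha\le1$, concavity gives
$$
mf(m)\le(1-\alpha)\,m(n+1)^{-\alpha}+\alpha(n+1)^{1-\alpha},\qquad (n+1)^{1-\alpha}\le nf(n)+1 .
$$
Let $W$ be the welfare of a full-disclosure MFE, and $W'$ that of any outcome. Let $S'=S$ if that outcome is blind, and $S'=0$ otherwise. Lemma 5.3 gives
$$
W'\le W+\alpha\bar z-(1-\alpha)S'. \tag{15}
$$
This proves the first claim. For $\alpha<1$, the ratio tends to one by (14). For $\alpha=1$, it does so by Proposition 4.2, since $W^{\rm FB}\le\bar z$.

*(b)* Since $nf(n)\le1$, we have $W^{\rm FB}\le\bar z$. Proposition 5.2(a), with all quotas equal to one, gives $W^{\rm FB}\to\bar z$ as $\gamma\to1$.

Let $\xi=2^{-\alpha-1}$. For $1\le n\le\xi\beta$ we have $\beta f(n+1)\ge2nf(n)$. Under silence or full disclosure, (11) therefore gives
$$
W\ge2\,\mathbf E[ZNf(N);N\le\xi\beta]\ge2\big(W-\bar z(\xi\beta)^{1-\alpha}\big).
$$
So $W\le2\bar z(\xi\beta)^{1-\alpha}$. The lower bound is (14).

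*(c)* Since $\zeta(\alpha)-1>d$, there are an integer $L$ and $\eta>0$ with $\sum_{i=2}^{L+1}i^{-\alpha}\ge d(1+\eta)^2$. For $n\ge1$, group the terms of $T_\theta(n)$ into the blocks $(i-1)n<j\le in$, for $2\le i\le L+1$. This gives
$$
T_\theta(n)\ge\theta^{Ln}\,n^{1-\alpha}\,d(1+\eta)^2 .
$$
Let $\xi=\log(1+\eta)/(L(1+q))$. For $1\le n\le\xi\beta$ we get $T_\theta(n)\ge d(1+\eta)\,nf(n)$. Lemma 5.1 then yields
$$
W\ge(1+\eta)\big(W-\bar z(\xi\beta)^{1-\alpha}\big).
$$
So $W\le(1+1/\eta)\bar z(\xi\beta)^{1-\alpha}$. The lower bound is again (14).

*(d)* Set all quotas equal to one, so that $w=1$ and $p_\beta=T_\varrho(1)/d$. If $\alpha>\alpha_d$, then $1-p_\beta\ge1-(\zeta(\alpha)-1)/d$, which is a positive constant.

If $\alpha=\alpha_d$, then $T(1)=d$. Since $\varrho^{d\beta}\le1/2$,
$$
d(1-p_\beta)=\sum_{j\ge2}(1-\varrho^{j-1})j^{-\alpha}\ge\frac12\sum_{j\ge d\beta+1}j^{-\alpha}\ge c_1\beta^{1-\alpha}
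$$
for a constant $c_1>0$. Here $\alpha_d<2$, because $\zeta(2)<2$.

In both cases $1-p_\beta\ge2A/\beta$ for all large $\beta$. Fix such a $\beta$ and let $\gamma\to1$. Then $\varepsilon\to0$, and Proposition 5.2 gives $W^*\to\bar z$. ∎

### A.6 The value of full disclosure

In this subsection $\gamma$ is fixed and $f(n)=n^{-\alpha}$.

**Lemma A.2.** *If the resource takes at least two values, then $\liminf_{\beta\to\infty}\beta^{\alpha-1}S>0$, uniformly over full-disclosure MFE.*

*Proof.* Suppose instead that $\beta^\alpha\mathbf E[g(u)-u^+]\to0$ along a sequence of equilibria, where $u$ is evaluated at $(Z,N)$. Let $X=(N+1)/\beta$. By (2), every fixed positive or negative power of $X$ is uniformly integrable. Along a subsequence, $(Z,X)$ converges in law to $(Z,X_\infty)$, where $X_\infty\in[r,d/r]$ and $\mathbf EX_\infty=1$.

Let $H=2d/r$. Under $\mathcal L$ or $\mathcal G$, arrivals occur at rate at most $d\beta$, and each agent leaves at rate at most one. The law of large numbers gives the following bound on speed.

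> (∗) For each fixed $t>0$, a count that starts at most $H\beta$ stays within $2H\beta t$ of its initial value throughout $[0,t]$, with probability tending to one uniformly in the starting state.

*Step 1: separated counts have separated values.* Couple two copies of the chain $\mathcal G$ with the same resource path, letting the counts move independently until they meet and together afterwards. This preserves their order. The function $g$ is non-decreasing and 1-Lipschitz, so value iteration in (9) shows that $u$ is non-increasing in $n$, as in [13, Lemma 4.1]. For starting counts $n<n'$, (9) then gives
$$
u(z,n)-u(z,n')\ge\mathbf E\big[Z_\tau\big(f(N_\tau+1)-f(N'_\tau+1)\big)\big].
$$

Fix $\eta>0$ and suppose that $n+\eta\beta\le n'\le H\beta$. Choose $t$ with $2Ht\le\eta/3$. By irreducibility, the event $\{\tau\le t,\ Z_\tau>0\}$ has probability bounded below. On this event, by (∗), the counts remain $\eta\beta/3$ apart and of size $O(\beta)$, apart from a probability that tends to zero. Hence $u(z,n)-u(z,n')\ge c(\eta)\beta^{-\alpha}$ for large $\beta$, with $c(\eta)>0$.

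*Step 2: $X_\infty$ has finite support.* Since $g(t)\ge\mathbf E\max\{t,u_1\}$ and $\mathbf Eu_1=0$,
$$
g(t)-t^+\ge\min\big\{\mathbf E(u_1-t)^+,\ \mathbf E(t-u_1)^+\big\}.
$$
Suppose that, for some $z$, the law of $X_\infty$ given $Z=z$ has three points in its support. Small neighborhoods of these points give three sets of states, each with probability bounded below. By Step 1, their values of $u$ are separated by a constant times $\beta^{-\alpha}$. On the middle set, $g(u)-u^+$ is then at least a constant times $\beta^{-\alpha}$. This contradicts our supposition.

*Step 3: the scaled count does not move.* Run the stationary chain $\mathcal L$. With probability tending to one, both $X_0$ and $X_t$ are close to the finite support of $X_\infty$. For small $t$, (∗) forces them to be close to the same point. Thus $X_t-X_0\to0$ in probability for small $t$, and by stationarity for every $t$.

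For large $t$, the level $Z_t$ is nearly independent of $X_0$, uniformly in $\beta$. It follows that $Z$ and $X_\infty$ are independent. By independence, and because $X_\infty$ and $X_\infty^{-\alpha}$ are negatively correlated,
$$
c_\infty:=\lim\beta^\alpha c=\bar z\,\mathbf EX_\infty^{1-\alpha}\ \le\ \bar z\,\mathbf EX_\infty^{-\alpha}=:\ell. \tag{16}
$$

*Step 4: a contradiction.* Let $h(z,n)=\mathbf E_{z,n}[Z_\tau f(N_\tau+1)]$ under $\mathcal L$, and let $\psi(z)=\mathbf E_zZ_\tau>0$. Applying the resolvent to (10) gives $u\ge h-c$. By Step 3 and uniform integrability, $\beta^\alpha h(Z,N)-\psi(Z)X^{-\alpha}\to0$ in $L^1$. Passing to the limit in (11) gives
$$
c_\infty\ge\ell+\gamma\,\mathbf E\big(\psi(Z)X_\infty^{-\alpha}-c_\infty\big)^+ .
$$
With (16), this forces $c_\infty=\ell$ and $\psi(Z)X_\infty^{-\alpha}\le\ell$ almost surely. This random variable has mean $\ell$, so it is constant. By independence, $\psi$ is constant. Then $z=\psi(z)-Q\psi(z)$ is constant too, which is a contradiction. ∎

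*Proof of Theorem 6.2.* Write $W=W^{\rm full}$, and let $W'$ and $S'$ be as in (15).

Suppose $\alpha<1$. Apply (15) to a silent MFE, which is blind. Lemma A.2 gives $W-W^{\rm sil}\ge c_2\beta^{1-\alpha}$ for large $\beta$, with $c_2>0$. Jensen's inequality gives $W^{\rm sil}\le\hat z\beta^{1-\alpha}$. This proves (b) for $\alpha<1$.

Suppose $\alpha>1$. For $m\ge1$, convexity gives
$$
m^{1-\alpha}\ge\alpha(n+1)^{1-\alpha}-(\alpha-1)\,m(n+1)^{-\alpha}.
$$
For $m=0$, the right side is at most $\alpha$. By (2), we have $\mathbf P(M=0)\le e^{-r\beta}$ and $\mathbf E[Z(N+1)^{1-\alpha}]=W+o(\beta^{1-\alpha})$. Lemma 5.3 therefore gives
$$
W'\ge W+(\alpha-1)S'-o(\beta^{1-\alpha}),
$$
uniformly over outcomes. By Theorem 6.1(b), $W=\Theta(\beta^{1-\alpha})$. Since $S'\ge0$, part (a) follows. Taking the second outcome to be a silent MFE and applying Lemma A.2 proves (b) for $\alpha>1$. ∎
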